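# Minimax Estimation of the Variance Function in Nonparametric AR-ARCH Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the variance function $s$ of an AR-ARCH model whose trend $m$ is an unknown function of $d$ lags. The argument of $s$ is the lagged residual, which is not observed. Let $m$ and $s$ be bounded, with Hölder smoothness $\alpha>0$ and $0<\beta\le2$, and let $s$ be bounded away from zero. For Gaussian innovations, we show that the minimax $L_2$-risk on $[-1,1]$ is, up to logarithmic factors,
$$n^{-\beta/D},\qquad D=\max\{2,\ 2\beta+1,\ 2\min(\beta,1)+d/\alpha\}.$$
First, we construct estimators attaining this rate. For $\beta\le1$, they use the volatility itself to align the local levels of the trend. Second, we prove the lower bound by a percolation argument, which shows that the sign of an oscillating variance function can be invisible. The same rate holds for Gaussian regression on a nonparametrically generated residual.

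**Keywords:** AR-ARCH model, generated covariate, minimax rate, variance function.

## 1 Introduction

In an ARCH model with a trend, the volatility reacts to the last shock rather than to the last observation. We consider the nonparametric AR-ARCH model
$$X_t=m(Z_t)+u_t,\qquad Z_t=(X_{t-1},\dots,X_{t-d}),\qquad u_t=\sqrt{s(u_{t-1})}\,\epsilon_t, \tag{1.1}$$
where $m$ and $s$ are unknown. The function $s$ is the news impact curve of Engle and Ng [6]. For $d=1$, Delouille and von Sachs [4, Section 5] estimate it by fitting the trend with design-adapted wavelets and regressing the squared residuals on the lagged residuals. They apply this algorithm to a stock index, but their theorems concern only the homoscedastic model.

Much is known when the argument of the variance function is observed [7, 8]. In univariate regression, the cost of an unknown mean was determined in [16] for equispaced designs and in [14] for random designs. There, smoothness $\alpha\ge1/4$ of the mean always suffices to attain the known-mean rate. Nonparametric GARCH models, whose latent input is a past variance, are studied in [5].

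In (1.1), an error in the trend also moves the *argument* of $s$. Such generated covariates are familiar from control function methods [11]. Mammen, Rothe and Schienle [10] derive expansions for two-step estimators, which give sufficient conditions for the first step to be harmless. We know of no matching lower bound.

The aim of this paper is to find how well $s$ can be estimated by any method. We take $m$ and $s$ bounded, with Hölder smoothness $\alpha$ and $\beta$, and $s$ bounded away from zero. We put
$$D=\max\{2,\ 2\beta+1,\ 2\min(\beta,1)+d/\alpha\}, \tag{1.2}$$
and prove two results, both up to logarithmic factors.

1. For $\beta\le2$ and every $\alpha$, the $L_2$-rate $n^{-\beta/D}$ is attainable when the innovations have a positive, locally Lipschitz, sub-Gaussian density. If $\beta<1$ and $\alpha\le d$, the resolution $n^{-1/D}$ is polynomially finer than the usual error $n^{-\alpha/(2\alpha+d)}$ of the fitted residuals.
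2. For Gaussian innovations and all $\alpha,\beta>0$, no estimator converges faster than $n^{-\beta/D}$.

Section 2 defines the estimators. Section 3 gives the assumptions and the idea behind the proofs. The results are stated in Section 4 and proved in Section 5.

## 2 Residual-based and aligned estimators

Let $\mathcal H(\beta,L)$ consist of the functions whose derivatives up to order $r=\lceil\beta\rceil-1$ are bounded by $L$, those of order $r$ being $(\beta-r)$-Hölder with constant $L$. We observe $X_{-d},\dots,X_n$ and write $\ell=\log n$.

From the series we extract blocks of $d+3$ consecutive values, separated by gaps of length $\lceil\ell^2\rceil$. We form three groups of $N\asymp n/\ell^2$ blocks. Each block is relabelled $(X_{-d-1},\dots,X_1)$, and $P_N$ denotes the average over the group in use.

We need two finite classes.

- For a cube $I\subset\mathbb R^d$, $\mathcal P_I(K)$ contains the polynomials of degree less than $\alpha$ that are bounded by $K$ on $I$ and have coefficients in $n^{-1}\mathbb Z$ once $I$ is rescaled to the unit cube. Its log-cardinality is $O(\ell)$.
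- $\mathcal S(a)\subset\mathcal H(\beta,L)$ is a smallest $a$-net of $\mathcal H(\beta,L)$ for the supremum norm on $[-50L,50L]$. Its log-cardinality is $O(a^{-1/\beta})$ by [9].

If a step below cannot be carried out, we set $\hat s=1$.

### 2.1 Pilot estimator of the trend

Let $\delta=(\ell/N)^{\alpha/(2\alpha+d)}$. Divide $[-24L,24L]^d$ into equal cubes of side $\asymp\delta^{1/\alpha}$. On each cube $I$, let $\tilde m$ be the least squares fit of $X_0$ on $Z_0$ in $\mathcal P_I(L+1)$, computed from group 1. Put $\tilde m=0$ elsewhere, and define
$$\hat u_t=X_t-\tilde m(Z_t),\qquad Y=\hat u_1^2 .$$

### 2.2 Recentred residuals, for $\beta>1$

We add a centring step to the two-step scheme of [4].

1. Let $B=\{Z_{-1}\in[0,1]^d,\ |\hat u_{-1}|\le1\}$. Divide $[-1,1]$ into equal intervals $J$ of length $\eta\asymp\ell/(N\delta^2)$, and let $B_J=B\cap\{\hat u_{-1}\in J\}$. Let $\kappa_J$ be the mean of $\hat u_0$ over the blocks of group 2 in $B_J$. On $B_J$, put $V=\hat u_0-\kappa_J$.
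2. Let $\hat s$ be the least squares fit of $Y$ on $V$ in $\mathcal S(N^{-\beta/(2\beta+1)})$, using the blocks of group 3 in $B\cap\{|V|\le1\}$.

### 2.3 Alignment, for $\beta\le1$

Put $b=(\ell/N)^{1/\max(2\beta+1,\,2\beta+d/\alpha)}$ and $a=b^\beta$. Divide $[0,1]^d$ into equal cubes $I$ of side $h\asymp b^{1/\alpha}$. Then
$$Nba^2\ge\ell,\qquad Nh^da^2\gtrsim\ell,\qquad\delta\le a. \tag{2.1}$$
Define
$$\mathrm{RSS}_I(g,Q;A)=P_N\Big[1_{\{Z_0\in I,\ |X_0|\le A\}}\big(Y-g(X_0-Q(Z_0))\big)^2\Big].$$

1. *Shape.* With group 2, minimize $\sum_I\mathrm{RSS}_I(g,Q_I;24L)$ over $g\in\mathcal S(a)$ and $Q_I\in\mathcal P_I(L+1)$. Keep only the minimizing $\hat g$.
2. *Alignment.* With group 3, call $Q\in\mathcal P_I(3L+4)$ admissible if $\mathrm{RSS}_I(\hat g,Q;20L)$ exceeds its minimum over this class by at most $\ell h^da^2$. Choose an admissible $\hat Q_I$ for every $I$, so that the polynomials of two cubes with a common face differ by at most $\ell b$ at the centre of that face.
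3. *Centring.* Let $\hat e$ be the mean of $\hat Q_I(Z_0)-X_0$ over the blocks of group 3 with $Z_0\in[0,1]^d$, where $I$ is the cube containing $Z_0$. Put $\hat s(u)=\hat g(u-\hat e)$.

## 3 Assumptions and methodology

### 3.1 Assumptions on the model

Fix $d\ge1$, $\alpha,\beta>0$ and $L\ge2$.

**(A1)** The process (1.1) is stationary, $m\in\mathcal H(\alpha,L)$, $s\in\mathcal H(\beta,L)$ and $s\ge1/L$.

**(A2)** The $\epsilon_t$ are i.i.d. and independent of the past, with mean zero and variance one. They are sub-Gaussian and have a positive, locally Lipschitz density $p$.

Lemma 5.1 shows that a unique stationary solution exists. With $\|\cdot\|$ the norm of $L_2[-1,1]$, the minimax risk is
$$\mathcal R_n=\inf_{\hat s}\ \sup_{(m,s)}\ \big(E\|\hat s-s\|^2\big)^{1/2},$$
the supremum being over the pairs in (A1). Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\alpha,\beta,L$ and $p$. We always take $n$ large.

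### 3.2 Main idea of the proofs

The conditional variance $s(X_{t-1}-m(Z_{t-1}))$ does not change when $(m,s)$ is replaced by $(m+c,\ s(\cdot+c))$. The volatility thus reveals at best the shape of $s$. Its location must come from the condition $Eu_t=0$.

Suppose that $s$ oscillates at scale $b$, with amplitude $b^\beta$. The trend can move by one period across a cube of side $b^{1/\alpha}$. Such a cube holds about $nb^{d/\alpha}$ observations. It carries information $nb^{d/\alpha+2}$ on this move through the mean, and $nb^{d/\alpha+2\beta}$ through the variance.

If either quantity is large, the shift can be followed from cube to cube, and one global average fixes the location. If both are small, most cubes can be treated as erased. The remaining cubes form small independent clusters, each with an almost uniform phase.

The shape step is related to estimation from shifted curves [3, 12]. The erasure argument is in the spirit of percolation bounds for synchronization problems [1, 13]. Here we must also show that the observed means do not reveal the phase.

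## 4 Main theoretical results

### 4.1 Upper bound on the risk

**Theorem 4.1.** *Assume (A1)–(A2). The estimators of Section 2 satisfy, uniformly in $(m,s)$,*
$$\big(E\|\hat s-s\|^2\big)^{1/2}\le C(\log n)^C\times\begin{cases}n^{-\beta/D},&0<\beta\le2,\\[2pt] n^{-\beta/(2\beta+1)}+n^{-2\alpha/(2\alpha+d)},&\beta>2.\end{cases}$$

The estimators use $\alpha,\beta$ and $L$, but not $p$.

### 4.2 Lower bound and minimax rate

**Theorem 4.2.** *Assume (A1), with standard Gaussian innovations. For all $\alpha,\beta>0$,*
$$\mathcal R_n\ge c(\log n)^{-C}n^{-\beta/D}.$$

**Corollary 4.3.** *Assume (A1), with standard Gaussian innovations. If $\beta\le2$, or if $\beta>2$ and $\alpha\ge d\beta/(2\beta+2)$, then $\mathcal R_n$ equals $n^{-\beta/D}$ up to logarithmic factors. For $\beta\le2$, the known-trend exponent $\beta/(2\beta+1)$ is attained if and only if*
$$\beta\ge\tfrac12\qquad\text{and}\qquad\alpha\ge\frac{d}{\max(1,2\beta-1)} .$$

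The corollary follows by comparing exponents in the two theorems.

**Remark 4.4.** Fitted residuals have errors of order $n^{-\alpha/(2\alpha+d)}$, which suggests an error $n^{-\alpha\beta/(2\alpha+d)}$ for $s$. For $1\le\beta\le2$, this term is indeed unavoidable. For $\beta<1$ it is not. With $d=1$ and $\alpha=\beta=1/2$, it equals $n^{-1/8}$, whereas the minimax rate is $n^{-1/6}$ and the known-trend rate is $n^{-1/4}$.

**Remark 4.5.** Our bounds do not match when $\beta>2$ and $\alpha<d\beta/(2\beta+2)$. In this range one also faces the separate problem of estimating a variance under a very rough mean [2, 14]. We do not determine the logarithmic factors, and we do not claim that the estimator of Section 2.3 can be computed efficiently.

### 4.3 Regression on a generated residual

**Theorem 4.6.** *Observe $n$ independent copies of $(Z,X,Y)$, where*
$$X=m(Z)+U,\qquad Y=s(U)+\epsilon .$$
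*Here $Z$ is uniform on $[0,1]^d$, $U$ and $\epsilon$ are standard Gaussian, and the three are independent. Over the pairs $(m,s)$ of (A1), the minimax risk satisfies the upper bound of Theorem 4.1 and the lower bound of Theorem 4.2.*

## 5 Proof of the main theorems

### 5.1 Upper bound

#### 5.1.1 Preliminaries

**Lemma 5.1.** *The chain $(X_t,\dots,X_{t-d})$ has a unique stationary law. From any starting point, its law at time $t$ is within $Ce^{-ct}$ of this law in total variation. Under stationarity, any fixed number of consecutive observations has a density bounded above and away from zero on each compact set.*

*Proof.* Given the past, $X_t$ has density $p((x-\mu)/\tau)/\tau$, with $|\mu|\le L$ and $1/L\le\tau^2\le L$. Products of such densities are bounded above and away from zero on compact sets. This gives the last claim. It also gives Doeblin's condition in $d+1$ steps, hence the other claims. ∎

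The blocks can therefore be coupled with independent stationary blocks, except on an event of probability $O(ne^{-c\ell^2})$. We treat them as independent. Since $\hat s$ is bounded, we may discard events of probability $O(1/n)$. When working with one group, we condition on the earlier groups.

**Lemma 5.2.** *Consider $N$ independent copies of a pair $(T,Y)$, and an event $B$ determined by $T$. Suppose that $E(e^{|Y|/C}\mid T)\le C$ on $B$. Let $\rho=E(Y\mid T)$ and $\|f\|_B^2=E(1_Bf^2)$. Let $\mathcal G$ be a finite class of functions of $T$ bounded by $C$. With probability at least $1-n^{-3}$, every $g\in\mathcal G$ satisfies*
$$\Big|P_N\big[1_B\{(Y-g)^2-(Y-\rho)^2\}\big]-\|g-\rho\|_B^2\Big|\le\tfrac12\|g-\rho\|_B^2+v,$$
*where $v=C'(\log|\mathcal G|+\ell)/N$. In particular, the least squares fit $\hat g$ satisfies*
$$\|\hat g-\rho\|_B^2\le3\min_{g\in\mathcal G}\|g-\rho\|_B^2+4v.$$

*Proof.* The summand equals $1_B\{(g-\rho)^2-2(g-\rho)(Y-\rho)\}$. Its mean is $\|g-\rho\|_B^2$. For $j\ge2$, its $j$-th absolute moment is at most $j!\,C_1^j\|g-\rho\|_B^2$. By Bernstein's inequality, the deviation is $\lesssim\|g-\rho\|_B\sqrt{x/N}+x/N$, except with probability $2e^{-x}$. Take $x=\log|\mathcal G|+4\ell$ and use a union bound. ∎

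On a cube $I$ of side $h$, let $m_I$ be the Taylor polynomial of $m$ at the centre, of degree $\lceil\alpha\rceil-1$. Then $|m-m_I|\lesssim h^\alpha$ on $I$, and $m_I$ is within $C/n$ of an element of $\mathcal P_I(L+1)$.

Apply Lemma 5.2 on each cube of Section 2.1. Since $\ell/N=\delta^{2+d/\alpha}$, the mean square of $\tilde m-m_I$ on the cube is $O(\delta^2)$. All norms on polynomials of bounded degree are equivalent. Hence $\Delta=\tilde m-m$ satisfies
$$|\Delta|\lesssim\delta\quad\text{on }[-24L,24L]^d. \tag{5.1}$$
Let $\mathcal F_t$ denote the past up to time $t$. Because $\hat u_1=u_1-\Delta(Z_1)$,
$$E(Y\mid\mathcal F_0)=s(u_0)+O(\delta^2)\quad\text{when }Z_1\in[-24L,24L]^d. \tag{5.2}$$
On this event $Y$ is conditionally sub-exponential, as Lemma 5.2 requires.

#### 5.1.2 Proof of Theorem 4.1 for $\beta>1$

By Lemma 5.1, $P(B_J)\asymp\eta$. Put
$$\bar\kappa_J=E(\hat u_0\mid B_J)=-E(\Delta(Z_0)\mid B_J)=O(\delta),\qquad \zeta_J=P_N[(\hat u_0-\bar\kappa_J)1_{B_J}].$$
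Since $\eta\delta^2\asymp\ell/N$, Bernstein's inequality gives, simultaneously for all $J$,
$$|(P_N-P)(B_J)|\lesssim\eta\delta,\qquad|\zeta_J|\lesssim\eta\delta,\qquad\Big|\sum_{J'\le J}\zeta_{J'}\Big|\lesssim\sqrt{\ell/N}.$$
The identity $P_N(B_J)(\kappa_J-\bar\kappa_J)=\zeta_J$ then yields $|\kappa_J-\bar\kappa_J|\lesssim\delta$.

On $B_J$, write $V=u_0-\Delta^*$, with $\Delta^*=\Delta(Z_0)+\kappa_J$. This variable is $\mathcal F_{-1}$-measurable and $O(\delta)$, and
$$E(\Delta^*1_{B_J})=P(B_J)(\kappa_J-\bar\kappa_J)=\zeta_J+O(\eta\delta^2).$$
Let $\psi$ be a function on $[-1,1]$ with supremum norm and Lipschitz constant $O(1)$. Replacing $\psi$ by a constant on each $J$ changes the expectation below by $O(\eta\delta)$, and $\eta\delta\lesssim\sqrt{\ell/N}$. Summation by parts gives
$$\big|E[1_B\Delta^*\psi(\hat u_{-1})]\big|\lesssim\delta^2+\sqrt{\ell/N}. \tag{5.3}$$

Let $f(u,x)=p(x/\sqrt{s(u)})/\sqrt{s(u)}$. On compact sets, $f$ is Lipschitz and bounded above and away from zero. Given $\mathcal F_{-1}$, the variable $V$ has density $v\mapsto f(u_{-1},v+\Delta^*)$. By (5.2), for $|v|\le1$,
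$$\rho(v):=E(Y\mid B,V=v)=\frac{E[1_B\,s(v+\Delta^*)f(u_{-1},v+\Delta^*)]}{E[1_B\,f(u_{-1},v+\Delta^*)]}+O(\delta^2).$$
The denominator is $\asymp1$. Moreover, on $B$,
$$s(v+\Delta^*)=s(v)+s'(v)\Delta^*+O(\delta^{\min(\beta,2)}),\qquad f(u_{-1},v+\Delta^*)=f(\hat u_{-1},v)+O(\delta).$$
Applying (5.3) with $\psi=f(\cdot,v)$, we obtain
$$\sup_{|v|\le1}|\rho(v)-s(v)|\lesssim\delta^{\min(\beta,2)}+\sqrt{\ell/N}.$$
Finally, Lemma 5.2 gives
$$\|\hat s-s\|\lesssim\delta^{\min(\beta,2)}+\sqrt{\ell/N}+N^{-\beta/(2\beta+1)},$$
which is the claim. ∎

#### 5.1.3 Proof of Theorem 4.1 for $\beta\le1$

Define
$$\Phi_A(g,e)=\int_{-A}^A\big(g(u-e)-s(u)\big)^2du.$$
The following lemma passes from an average over shifts to every shift. It is proved in Section 5.1.4.

**Lemma 5.3.** *Let $P$ be a polynomial of degree less than $\alpha$, with oscillation at most $A-1$ on a closed cube $I$. If the average of $\Phi_A(g,P(z))$ over $z\in I$ is at most $\tau^2$, then $\Phi_1(g,e)\lesssim\tau^2$ for every $e\in P(I)$.*

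Let $\rho=E(Y\mid Z_0,X_0)$. For $A\le24L$, put
$$\mathcal D_I(g,Q;A)=E\Big[1_{\{Z_0\in I,\ |X_0|\le A\}}\big(g(X_0-Q(Z_0))-\rho\big)^2\Big].$$
By (5.2) and (2.1), $\rho=s(X_0-m_I(Z_0))+O(a)$ on this event. Use Lemma 5.1 and substitute $u=x-m_I(z)$. As $|m_I|\le L+1$, we find
$$c\int_I\Phi_{A-L-1}(g,Q-m_I)\,dz-Ch^da^2\le\mathcal D_I(g,Q;A)\le C\int_I\Phi_{A+L+1}(g,Q-m_I)\,dz+Ch^da^2. \tag{5.4}$$

*Shape.* The class in Step 1 has log-cardinality $O(1/b+\ell h^{-d})$, which is $O(Na^2)$ by (2.1). It contains an element with $\sum_I\mathcal D_I\lesssim a^2$, obtained by approximating $s$ and each $m_I$. By Lemma 5.2, the minimizer also satisfies this bound. The left inequality in (5.4) then provides a number $e_0$ with
$$|e_0|\le2L+2,\qquad\Phi_{23L-1}(\hat g,e_0)\lesssim a^2. \tag{5.5}$$

*Alignment.* Now $\hat g$ is fixed. Apply Lemma 5.2 on each cube to the class indexed by $\mathcal P_I(3L+4)$. Here $v\lesssim\ell/N\lesssim h^da^2$.

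Let $Q_I^*\in\mathcal P_I(3L+4)$ be within $C/n$ of $m_I+e_0$. Since $\hat g\in\mathcal H(\beta,L)$, (5.4) and (5.5) give $\mathcal D_I(\hat g,Q_I^*;20L)\lesssim h^da^2$. Its residual sum of squares is therefore within $O(h^da^2)$ of the minimum, so $Q_I^*$ is admissible. On a common face, neighbouring $Q_I^*$ differ by $O(b)$. Thus Step 2 has a solution.

Conversely, Lemma 5.2 shows that every admissible $Q$ satisfies $\mathcal D_I(\hat g,Q;20L)\lesssim\ell h^da^2$. Put $P_I=\hat Q_I-m_I$. By (5.4), the average of $\Phi_{19L-1}(\hat g,P_I)$ over $I$ is $O(\ell a^2)$. The oscillation of $P_I$ is at most $8L+10\le19L-2$. Lemma 5.3 yields
$$\Phi_1(\hat g,e)\lesssim\ell a^2\qquad\text{for all }e\in\mathcal E:=\bigcup_IP_I(\bar I). \tag{5.6}$$

*Centring.* We have $\hat Q_I(Z_0)-X_0=P_I(Z_0)-u_0+O(b)$. The mean of $u_0$ over the blocks used in Step 3 is $O(\sqrt{\ell/N})$. Hence $\hat e$ lies within $O(b+\sqrt{\ell/N})$ of the convex hull of $\mathcal E$.

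Each $P_I(\bar I)$ is an interval, and the intervals of two cubes with a common face are at distance $O(\ell b)$. Since the grid of cubes is connected, all gaps in $\mathcal E$ have length $O(\ell b)$. There is thus $e_1\in\mathcal E$ with $|\hat e-e_1|\lesssim\ell b+\sqrt{\ell/N}$. By (5.6) and the Hölder continuity of $\hat g$,
$$\|\hat s-s\|\lesssim\sqrt\ell\,a+(\ell b)^\beta+(\ell/N)^{\beta/2}\lesssim\ell^Cn^{-\beta/D}.\qquad∎$$

#### 5.1.4 Proof of Lemma 5.3

Rescale $I$ to the unit cube, and let $\omega$ be the oscillation of $P$. The case $\omega=0$ is immediate.

By equivalence of norms, the first and second derivatives of $P$ are $O(\omega)$, and some $|\partial_jP|$ is at least $c\omega$ somewhere. Hence $|\partial_jP|\asymp\omega$ on a subcube of side $\asymp1$. Narrow this subcube by a constant factor in the other coordinates. The images of all its segments in direction $j$ then contain a common interval $J$, with $|J|\asymp\omega$. A change of variables gives
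$$|J|^{-1}\int_J\Phi_A(g,e)\,de\lesssim\tau^2 .$$

We now use the argument of Steinhaus's theorem on difference sets. If $|t|\le|J|/2$, averaging provides $e$ with $e,e+t\in J$ and $\Phi_A(g,e)+\Phi_A(g,e+t)\lesssim\tau^2$. Both $s(u)$ and $s(u+t)$ are then close to $g(u-e)$, so
$$\int_{\{|u|\le A,\ |u+t|\le A\}}\big(s(u+t)-s(u)\big)^2du\lesssim\tau^2.$$
Any shift $|t|\le\omega$ splits into a bounded number of equal shifts of this size. As $1+\omega\le A$, it follows that $\|s(\cdot+t)-s\|\lesssim\tau$ for all $|t|\le\omega$.

Fix $e'\in J$ with $\Phi_A(g,e')\lesssim\tau^2$. For $e\in P(I)$, put $t=e'-e$. Then $g(u-e)=g(u+t-e')$, and
$$\|g(\cdot-e)-s\|\le\Phi_A(g,e')^{1/2}+\|s(\cdot+t)-s\|\lesssim\tau.\qquad∎$$

### 5.2 Lower bound

#### 5.2.1 Preliminaries

We may restrict attention to estimators with values in $[0,L]$. By Lemma 5.1, the end of a path of length $2n$ started at zero is within $Ce^{-cn}$ of a stationary sample. It therefore suffices to treat the initial values $X_{-d}=\dots=X_0=0$.

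We use Assouad's lemma and the method of two hypotheses [15, Chapter 2]. The latter says the following. Suppose that two priors give values of $s$ at distance at least $a$, and that the total variation distance between their mixture laws is at most $1/2$. Then $\mathcal R_n\gtrsim a$.

We prove one bound for each term in (1.2).

*The term $2\beta+1$.* Take $m=0$ and $b=n^{-1/(2\beta+1)}$. Add to $s=1$ any subset of $\lfloor1/b\rfloor$ disjoint smooth bumps in $[0,1]$, of width $b$ and height $cb^\beta$. Changing one bump costs a Kullback–Leibler divergence $O(c^2b^{2\beta}(nb+1))=O(c^2)$. For small $c$, Assouad's lemma gives $\mathcal R_n\gtrsim b^\beta$.

For the other two terms, let $b$ be small and put
$$s_\theta(u)=1+\theta a\cos(u/b),\qquad a=b^\beta/4,\qquad\theta=\pm1. \tag{5.7}$$
Both functions satisfy (A1), and $\|s_+-s_-\|\ge a$.

*The term $2$.* The pairs $(0,s_+)$ and $(\pi b,s_-)$ give the same conditional variances, and their conditional means differ by $\pi b$. Their divergence is at most $n\pi^2b^2$. Taking $b=cn^{-1/2}$ gives $\mathcal R_n\gtrsim n^{-\beta/2}$.

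#### 5.2.2 Proof of Theorem 4.2

It remains to treat $D_0=2\min(\beta,1)+d/\alpha$. We construct one prior on $m$ under which $s_+$ and $s_-$ cannot be distinguished.

**Step 1: the prior.** Set
$$k=\lceil3\ell\rceil,\qquad q=\lceil\ell^2\rceil,\qquad R=\pi(2^dk+1)(q+1)\asymp\ell^3,\qquad\gamma=9^{-d}/6,$$
$$b=(n\ell^{8+3d/\alpha})^{-1/D_0},\qquad h=(C_0bR)^{1/\alpha}.$$
Let $\varphi\ge0$ be smooth and supported in $[-1,1]^d$, with $\sum_{j\in\mathbb Z^d}\varphi(\cdot-j)=1$. Define
$$m_\xi(z)=b\sum_{j\in\mathbb Z^d}\xi_j\,\varphi(z/h-j).$$
For $C_0\ge1$ large, $m_\xi\in\mathcal H(\alpha,L)$ whenever all $|\xi_j|\le R$. On a grid cube $I=h(j+[0,1)^d)$, the function $m_\xi$ depends only on the coordinates of $\xi$ at the vertices of $I$. If $\mathbf 1$ is the all-ones vector, then $m_{\xi+t\mathbf 1}=m_\xi+bt$.

Let the $\xi_j$ be independent, each a sum of $q+1$ independent uniform variables on $[-R/(q+1),R/(q+1)]$. Their density $p_0$ is supported in $[-R,R]$. Differentiating $i$ of its convolution factors shows that
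$$\|p_0^{(i)}\|_{L_1}\le\big((q+1)/R\big)^i,\qquad0\le i\le q. \tag{5.8}$$

**Step 2: separating mean and variance.** Generate $X_t=X_t'+X_t''$, where, given the past, the two terms are independent and
$$X_t'\sim N\big(m_\xi(Z_t),\tfrac12\big),\qquad X_t''\sim N\big(0,\ s_\theta(u_{t-1})-\tfrac12\big).$$
We reveal both terms, which can only increase the total variation distance. Put
$$y_t=2a\theta\cos\big((X_{t-1}-m_\xi(Z_{t-1}))/b\big).$$
The likelihood ratio with respect to $m=0$, $s=1$ is $\prod_IF_I(\xi)G_I^\theta(\xi)$, where
$$\log F_I(\xi)=\sum_{t:\,Z_t\in I}\big\{2X_t'm_\xi(Z_t)-m_\xi(Z_t)^2\big\},$$
$$\log G_I^\theta(\xi)=\sum_{t:\,Z_{t-1}\in I}\Big\{-\tfrac12\log(1+y_t)+\frac{(X_t'')^2y_t}{1+y_t}\Big\}.$$
For fixed data, both factors depend on $\xi$ only through the vertices of $I$. Moreover,
$$G_I^\theta(\xi+\pi\mathbf 1)=G_I^{-\theta}(\xi). \tag{5.9}$$

Let $\mathcal W$ be the set of grid cubes meeting $[-\ell,\ell]^d$. Its cardinality $M$ is at most $n^2$. The next lemma is proved in Section 5.2.3.

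**Lemma 5.4.** *Uniformly in the true parameter in the support of the prior, the following event has probability tending to one. All $Z_t$ lie in $[-\ell,\ell]^d$, and*
$$|\log F_I(\xi+\zeta\mathbf 1)|\le\gamma/8,\qquad|\log G_I^\theta(\xi)|\le\gamma/8$$
*for all $I\in\mathcal W$, both signs $\theta$, all $\xi$ with $\sup_j|\xi_j|\le R$, and all complex $\zeta$ with $|\zeta|\le R$.*

Fix data in this event, and let $\mathbb E$ denote integration over the prior. We show that the mixture likelihoods
$$\Lambda^\theta=\mathbb E\prod_{I\in\mathcal W}F_IG_I^\theta$$
satisfy $\Lambda^+/\Lambda^-\to1$, uniformly in the data.

**Step 3: erasing cubes.** By Lemma 5.4, $|F_IG_I^\theta-1|\le\gamma/2$. We can therefore write
$$F_IG_I^\theta=(1-\gamma)+K_I^\theta,\qquad\gamma/2\le K_I^\theta\le3\gamma/2 .$$
Expanding the product gives a sum of positive terms:
$$\Lambda^\theta=\sum_{S\subset\mathcal W}(1-\gamma)^{M-|S|}\ \mathbb E\prod_{I\in S}K_I^\theta. \tag{5.10}$$

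Call two cubes adjacent if they share a vertex. For a fixed set $\mathcal C$ of $k$ cubes, the terms with $S\supset\mathcal C$ add up to
$$\mathbb E\Big[\prod_{I\in\mathcal C}K_I^\theta\prod_{I\notin\mathcal C}F_IG_I^\theta\Big]\le(2\gamma)^k\Lambda^\theta .$$
Every connected set of $k$ cubes is traced by a walk of fewer than $2k$ steps, so there are at most $M9^{dk}$ such sets. Consequently, the sets $S$ having a component with at least $k$ cubes contribute at most
$$M3^{-k}\Lambda^\theta=o(\Lambda^\theta). \tag{5.11}$$

For every other $S$, the expectation in (5.10) factorizes over the components, because distinct components share no vertex.

**Step 4: a small component does not see the sign.** Let $\mathcal C$ have at most $k$ cubes, and let $T\subset\mathcal C$. Write $F_T$ and $G_T^\theta$ for the products over $I\in T$. Put
$$H=G_T^+-G_T^-,\qquad w(\xi)=F_T(\xi)\prod_jp_0(\xi_j),$$
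where $j$ runs over the at most $2^dk$ vertices of $\mathcal C$.

By (5.9), $H(\xi+\pi\mathbf 1)=-H(\xi)$. Thus $|H|\le2^k$ on the support of $w$ and on its translates by multiples of $\pi\mathbf 1$. With $\nabla w=w-w(\cdot-\pi\mathbf 1)$, the same identity gives $\int wH=\frac12\int(\nabla w)H$. Iterating $q$ times,
$$\Big|\int wH\Big|\le2^k(\pi/2)^q\,\|\partial^qw\|_{L_1},$$
where $\partial$ is the derivative in the direction $\mathbf 1$.

The function $\zeta\mapsto F_T(\xi+\zeta\mathbf 1)$ is entire. On the support of $w$, Lemma 5.4 and Cauchy's inequality give
$$|\partial^iF_T|\le2^k\,i!\,R^{-i}\le2^k\big((q+1)/R\big)^i,\qquad i\le q.$$
Combining this with (5.8) by Leibniz's rule,
$$\|\partial^qw\|_{L_1}\le2^k\Big(\frac{(2^dk+1)(q+1)}{R}\Big)^q=2^k\pi^{-q}.$$
Hence $|\mathbb E[F_T(G_T^+-G_T^-)]|\le4^k2^{-q}$.

Now expand $\prod_{I\in\mathcal C}K_I^\theta=\prod_{I\in\mathcal C}(F_IG_I^\theta-(1-\gamma))$ into at most $2^k$ terms. Since the product is at least $(\gamma/2)^k$, we obtain
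$$\left|\frac{\mathbb E\prod_{I\in\mathcal C}K_I^+}{\mathbb E\prod_{I\in\mathcal C}K_I^-}-1\right|\le(16/\gamma)^k2^{-q}=o(n^{-3}). \tag{5.12}$$

**Step 5: conclusion.** A set $S$ has at most $n^2$ components. By (5.12), each term of (5.10) with only small components changes by a factor $1+o(1)$ when $\theta$ changes sign. Together with (5.11), this gives $\Lambda^+/\Lambda^-\to1$ on the event of Lemma 5.4.

That event has probability tending to one under both mixtures, so their total variation distance tends to zero. Therefore
$$\mathcal R_n\gtrsim a\gtrsim\ell^{-C}n^{-\beta/D_0}.$$
With the two bounds of Section 5.2.1, this proves the theorem. ∎

#### 5.2.3 Proof of Lemma 5.4

Let a star denote the true parameter. Then
$$X_t'=m^*(Z_t)+e_t/\sqrt2,\qquad(X_t'')^2=(1+y_t^*)\chi_t/2,$$
where $e_t$ is standard Gaussian and $\chi_t$ is chi-square with one degree of freedom. Both are independent of the past. With probability tending to one, $\max_t|X_t|\le\ell$ and $\max_t\chi_t\le4\ell$.

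For $t>d$, the vector $Z_t$ has a bounded density given $\mathcal F_{t-d-1}$. Split the times into residue classes modulo $d$ and apply Chernoff's bound. With probability tending to one, every cube of $\mathcal W$ contains at most $\nu=C(nh^d+\ell)$ of the $Z_t$. Our choice of $b$ ensures that
$$(a^2+b^2R^2)\,\nu\ell\to0. \tag{5.13}$$

Consider predictable weights $w_t\in[-1,1]$ that vanish unless $Z_t\in I$, or that vanish unless $Z_{t-1}\in I$. Stop the usual exponential supermartingales after $\nu$ visits to $I$. On the preceding event, this gives
$$\Big|\sum_tw_te_t\Big|+\Big|\sum_tw_t(\chi_t-1)\Big|\lesssim\sqrt{\nu\ell}, \tag{5.14}$$
except with probability $n^{-c'}$. Here $c'$ can be made as large as we wish by increasing the constant. Thus (5.14) holds simultaneously for polynomially many sequences of weights.

For $F_I$, use the weights $\varphi(Z_t/h-j)1_{\{Z_t\in I\}}$, with $j$ a vertex of $I$. Since $|\xi_j+\zeta|\le2R$,
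$$|\log F_I(\xi+\zeta\mathbf 1)|\lesssim bR\sqrt{\nu\ell}+b^2R^2\nu .$$

Each summand of $\log G_I^\theta$ equals $\frac12y_t(\chi_t-1)+O(a^2(1+\chi_t))$. Apply (5.14) to the weights $y_t1_{\{Z_{t-1}\in I\}}/(2a)$, with the $2^d$ relevant coordinates of $\xi$ on a grid of mesh $n^{-2}$. These weights are 1-Lipschitz in $\xi$ for the maximum norm. Hence, for all $\xi$ in the support,
$$|\log G_I^\theta(\xi)|\lesssim a\sqrt{\nu\ell}+a^2\nu\ell+a\ell/n .$$
Both bounds tend to zero by (5.13). ∎

### 5.3 Proof of Theorem 4.6

*Upper bound.* Split the sample into three groups, and use $(Z,X,Y)$ in place of $(Z_0,X_0,\hat u_1^2)$. The density of $(Z,X)$ is bounded above and away from zero on $[0,1]^d\times[-24L,24L]$. Also $E(U\mid Z)=0$ and $E(Y\mid Z,X)=s(U)$. For $\beta\le1$, these facts and the Gaussian tails are all that Section 5.1.3 uses.

For $\beta>1$, compute the pilot on $[0,1]^d$. Let $V$ be $X-\tilde m(Z)$ minus its mean over group 2. Then $V=U-\Delta^*(Z)$, with $|\Delta^*|\lesssim\delta$ and $|E\Delta^*|\lesssim\sqrt{\ell/N}$. Since $U$ is independent of $Z$, the expansion of $\rho$ in Section 5.1.2 holds with the standard Gaussian density in place of $f$. The bound on $E\Delta^*$ replaces (5.3).

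*Lower bound.* The two divergence bounds of Section 5.2.1 keep the same order. For the third term, use the same prior and put $c_i=\cos((X_i-m_\xi(Z_i))/b)$. The likelihood factors become
$$\log F_I=\sum_{Z_i\in I}\big\{X_im_\xi(Z_i)-\tfrac12m_\xi(Z_i)^2\big\},\qquad\log G_I^\theta=\sum_{Z_i\in I}\big\{a\theta c_i(Y_i-1)-\tfrac12a^2c_i^2\big\}.$$
They satisfy (5.9). Each summand of $\log G_I^\theta$ is $a\theta c_i\epsilon_i+O(a^2)$, with $\epsilon_i$ independent of $c_i$. The proof of Lemma 5.4 therefore applies, with $U_i$ and $\epsilon_i$ in place of $e_t$ and $\chi_t-1$. Steps 3–5 are unchanged. ∎
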